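\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\begin{document}

\title[Reflexivity and three points in a hyperplane]{Characterizations of reflexive Banach spaces by three points in a hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang, Zhang and Guo showed that a Banach space is reflexive as soon as all coercive convex Lipschitz functions on it attain their infima. We prove that it suffices to minimize $\|x\|+\|x-a\|+\|x-b\|$, in the given norm, over closed hyperplanes containing $0$, $a$ and $b$. In fact, every nonreflexive Banach space has a hyperplane in which one triple of points has no Fermat point, no Chebyshev center and no $p$--center for any $p$. This hyperplane is not isometric to a dual space. The theorems of Davis--Johnson, Konyagin, Vesel\'y and Kadets give conclusions of this kind only after a change of norm. We also determine exactly which strictly increasing convex functions of $n$ distances detect reflexivity in this way. The proof combines a James theorem for compact families of sets with Kakutani's fixed point theorem.
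\end{abstract}

\maketitle

\section{Introduction and the main results}

All normed spaces below are real, and $B_E$ is the closed unit ball of $E$. A \emph{hyperplane} of $E$ is a closed linear subspace of codimension one, with the norm inherited from $E$.

We begin with some terminology. For $n\ge3$, the set of \emph{balanced weights} is
\[
W_n=\Big\{w\in\R^n:\ \sum_i w_i=1,\ \ 0<w_i<\tfrac12\ \text{ for all } i\Big\}.
\]
A function $\gamma:[0,+\infty)^n\to\R$ is called:
\begin{enumerate}[(1)]
\item a \emph{cost} if it is continuous, convex and nondecreasing in each variable;
\item a \emph{symmetric} cost if it is a cost invariant under permutations of the variables;
\item a \emph{balanced} cost if it is a cost and there are $r\in(0,+\infty)^n$, $w\in W_n$ and $c>0$ such that
\begin{equation}\label{bal}
\gamma(s)\ge\gamma(r)+c\sum_i w_i(s_i-r_i)\quad\text{for all } s\in[0,+\infty)^n.
\end{equation}
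\end{enumerate}
For $a=(a_1,\dots,a_n)\in E^n$ and $x\in E$ put
\[
f_{\gamma,a}(x)=\gamma(\|x-a_1\|,\dots,\|x-a_n\|),\qquad f_{w,a}(x)=\sum_i w_i\|x-a_i\|.
\]
If $\gamma$ is balanced, $f_{\gamma,a}$ is continuous, convex and coercive. Its minimizers are the generalized centers of $a$ studied in \cite{V97}. The costs $\sum s_i$, $\max s_i$ and $\sum s_i^p$ with $1<p<\infty$ give the Fermat points, the Chebyshev centers and the $p$--centers.

Averaging over permutations shows that a symmetric cost satisfies
\begin{equation}\label{sym}
\gamma(s)\ge\gamma(\bar s,\dots,\bar s),\qquad \bar s=\frac1n\sum_i s_i.
\end{equation}
Hence every nonconstant symmetric cost is balanced, with $w_i=1/n$. For arbitrary $c_i>0$, the costs $\max c_is_i$ and $\sum c_is_i^p$ with $p>1$ are balanced too: take $w_i=1/n$, and $c_ir_i=1$ or $c_ir_i^{p-1}=1$ respectively.

James's theorem \cite{J64,J72} says that a Banach space is reflexive if each bounded linear functional attains its norm. Tang, Zhang and Guo deduced from it that the usual existence principles of the calculus of variations each characterize reflexivity. The part of their theorem that concerns us is the following.

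\begin{prop}[{\cite[Theorem 1.7]{TZG}}]\label{tzg}
For a Banach space $E$ the following are equivalent:
\begin{enumerate}[(1)]
\item $E$ is reflexive.
\item On each unbounded closed convex subset of $E$, each coercive lower semicontinuous convex function that is bounded on bounded sets attains its infimum.
\item Each coercive convex Lipschitz function on $E$ attains its infimum.
\end{enumerate}
\end{prop}

How small can the class of test functions be? One line of work fixes a function and tests all its linear perturbations, see \cite{OR,SR,MW}. Another tests only functions of the distances to finitely many points. These always have minimizers on a dual space, so they cannot detect reflexivity when used on $E$ alone. The known remedy is to let the norm vary.

\begin{prop}\label{known}
Let $E$ be a nonreflexive Banach space.
\begin{enumerate}[(1)]
\item In some equivalent norm, $E$ is not isometric to a dual space (Davis and Johnson \cite{DJ}).
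\item In some equivalent norm, a three--point set has no Chebyshev center (Konyagin \cite{Ko}). Such norms are dense among all equivalent norms (Vesel\'y \cite{V01}).
\item In some equivalent norm, a finite set has no Fermat point (Vesel\'y \cite{V93}, who also treats other centers, and Kadets \cite{Ka}).
\end{enumerate}
\end{prop}

We keep the norm and pass to a hyperplane instead. The points $a_i$ are required to lie \emph{in} the hyperplane, so that the existence of centers is a property of the hyperplane as a Banach space. (With a point outside it, the problem would just be James's theorem.) For the particular space $c_0$, Vesel\'y \cite{V02} determined the hyperplanes in which all triples have Chebyshev centers. The next example shows what can happen inside a dual space.

\begin{exam}\label{ex}
On $\ell_1$ let $g(x)=x_1+x_2+x_3+\sum_{k\ge4}(6-\frac1k)x_k$. The set $M=\{g=1\}$ is a translate of a hyperplane and contains the unit vectors $e_1,e_2,e_3$. For $x\in M$,
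\[
\sum_{i=1}^3\|x-e_i\|\ge3+\sum_{k\le3}|x_k|+3\sum_{k\ge4}|x_k|>3+\frac{g(x)}2=\frac72 .
\]
On the other hand, the distances from $e_k/g(e_k)\in M$ to $e_1,e_2,e_3$ all tend to $7/6$. So this triple has neither a Fermat point nor a Chebyshev center in $M$.
\end{exam}

We show that this phenomenon occurs in every nonreflexive Banach space, whatever its norm. Theorem \ref{main} lists the resulting characterizations, and Theorem \ref{hyp} is the construction behind them.

\begin{thm}\label{main}
Let $E$ be a Banach space and $\gamma$ a balanced cost in $n\ge3$ variables. The following are equivalent:
\begin{enumerate}[(1)]
\item $E$ is reflexive.
\item Each hyperplane of $E$ is linearly isometric to a dual space.
\item For each hyperplane $H$ there is a $1$--Lipschitz retraction of $H^{**}$ onto $H$.
\item For each hyperplane $H$ and each $a\in H^n$, the function $f_{\gamma,a}$ attains its infimum on $H$.
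\item For each hyperplane $H$ and all $a,b\in H$, the function $\|x\|+\|x-a\|+\|x-b\|$ attains its infimum on $H$.
\item For each hyperplane $H$ and each $a\in H^3$ there is at least one symmetric cost $\gamma'$, with $t\mapsto\gamma'(t,t,t)$ strictly increasing, such that $f_{\gamma',a}$ attains its infimum on $H$.
\item There is $\eps>0$ such that, for each norm $\tn{\cdot}$ on $E$ satisfying
\begin{equation}\label{close}
(1+\eps)^{-1}\|\cdot\|\le\tn{\cdot}\le(1+\eps)\|\cdot\|
\end{equation}
and each $a\in E^n$, the function $f_{\gamma,a}$ formed with $\tn{\cdot}$ attains its infimum on $E$.
\end{enumerate}
\end{thm}

\begin{thm}\label{hyp}
Let $E$ be a Banach space and $E_0$ a closed subspace such that $E/E_0$ is not reflexive. Let $n\ge3$, let $K\subset W_n$ be compact, and fix $\bar w\in K$ and $r\in(0,+\infty)^n$. Then there are a hyperplane $H\supset E_0$ and affinely independent points $a_1,\dots,a_n\in H$ such that:
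\begin{enumerate}[(1)]
\item for no $w\in K$ does $f_{w,a}$ attain its infimum on $H$;
\item $f_{\bar w,a}|_H$ has a minimizing sequence $(x_k)$ with $\|x_k-a_i\|\to r_i$ for each $i$.
\end{enumerate}
In particular, every nonreflexive Banach space has a hyperplane $H$ and points $a_1,a_2,a_3\in H$ such that
\begin{equation}\label{triple}
\inf_{x\in H}\max_i\|x-a_i\|=1\qquad\text{and}\qquad\sum_{i=1}^3\|x-a_i\|>3\ \text{ for all }x\in H.
\end{equation}
\end{thm}

Statement (5) of Theorem \ref{main} is a very special case of (2) of Proposition \ref{tzg}. It is also a special case of (3), because adding $4\operatorname{dist}(x,H)$ to the sum of three distances gives a coercive convex Lipschitz function on $E$ whose minimizers are those of the sum on $H$. Continuous convex functions are weakly lower semicontinuous, so the test classes of \cite[Theorem 1.8]{TZG} are reduced in the same way. Moreover, \eqref{triple} yields the norms whose existence is asserted in Proposition \ref{known}: renorm $E$ as $H\oplus_1\R$. To our knowledge, the implications from (2)--(6) to (1) in Theorem \ref{main} are new.

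In general no single hyperplane serves for all balanced weights (Remark \ref{compact}). A single small change of norm does. For the cost $\max s_i$ in three variables, the failure of existence in the next theorem is the result of \cite{V01}.

\begin{thm}\label{ren}
Let $E$ be a nonreflexive Banach space, $n\ge3$ and $\eps>0$. There is a norm $\tn{\cdot}$ satisfying \eqref{close} with the following property. For each $r\in(0,+\infty)^n$ there are $a\in E^n$ and a sequence $(x_k)$ in $E$ such that $\tn{x_k-a_i}\to r_i$ for each $i$, while
\[
\sum_i w_i\tn{x-a_i}>\sum_i w_ir_i\quad\text{for all }x\in E\text{ and all }w\in W_n.
\]
\end{thm}

Finally, for strictly increasing costs the hypothesis on $\gamma$ in Theorem \ref{main} is necessary.

\begin{cor}\label{dich}
Let $\gamma$ be a cost in $n\ge3$ variables, strictly increasing in each of them. Exactly one of the following holds:
\begin{enumerate}[(1)]
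\item $\gamma$ is balanced, and statement (4) of Theorem \ref{main} characterizes reflexive spaces among Banach spaces.
\item There is an index $i$ such that $a_i$ minimizes $f_{\gamma,a}$ for every normed space $E$ and every $a\in E^n$.
\end{enumerate}
\end{cor}

Section \ref{s2} provides two tools: a finite configuration present in every nonreflexive space, and a James theorem for compact families of sets. Section \ref{s3} contains the proofs of the results above, followed by remarks on their sharpness.

\section{Preliminaries on sign matrices and compact families of sets}\label{s2}

Nonreflexivity enters through two classical facts. The first is due to James, see \cite[Section 1.13]{Me}. The second is due to Sch\"affer and Sundaresan \cite{SS}, extending James \cite{Jsq}; it is usually quoted as the reflexivity of $J$--convex spaces.

\begin{lem}\label{classic}
Let $X$ be a nonreflexive Banach space.
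\begin{enumerate}[(1)]
\item There are sequences $(\phi_k)$ in $B_{X^*}$ and $(y_m)$ in $B_X$ such that $\phi_k(y_m)\ge\frac12$ for $k\le m$ and $\phi_k(y_m)=0$ for $k>m$.
\item For each $n$ and each $\delta>0$ there are $y_1,\dots,y_n\in B_X$ such that
\[
\|y_1+\dots+y_j-y_{j+1}-\dots-y_n\|>n-\delta\qquad(1\le j\le n).
\]
\end{enumerate}
\end{lem}

Fix $n\ge3$. Take the $n\times n$ matrix whose $(i,j)$ entry is $1$ for $i\le j$ and $-1$ for $i>j$, and change the sign of its second row. Call the result $\sigma=(\sigma_{ij})$. For $w\in W_n$ put
\[
\kappa(w)=\min_i\min\{w_i,1-2w_i\}\in(0,1).
\]

\begin{lem}\label{matrix}
The matrix $\sigma$ has the following properties:
\begin{enumerate}[(1)]
\item $\sigma$ is invertible, and $\|\sigma c\|_1\ge\|c\|_1$ for all $c\in\R^n$.
\item If $d,\xi\in\R^n$ satisfy $d_i\ge-\sigma_{ij}\xi_j$ for all $i,j$, then
\[
\|\xi\|_\infty\le\|d\|_\infty\qquad\text{and}\qquad\sum_i w_id_i\ge\kappa(w)\|d\|_\infty\quad(w\in W_n).
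\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) The sum of the first and last columns is $2e_1$. For $j\ge2$, the difference of columns $j$ and $j-1$ is $\pm2e_j$. Hence $\sigma$ is invertible and $\|\sigma^{-1}e_j\|_1=1$ for all $j$.

(2) Each column contains both signs, since $\sigma_{1j}=1$ for all $j$, $\sigma_{31}=-1$, and $\sigma_{2j}=-1$ for $j\ge2$. This gives $|\xi_j|\le\max_i d_i$. Any two rows differ in some column, so $d_i+d_l\ge0$ for $i\ne l$. If all $d_i\ge0$, the second inequality is clear. If $d_l=-m<0$, then $d_i\ge m$ for $i\ne l$, so $\|d\|_\infty=\max_{i\neq l}d_i$ and
\[
\sum_i w_id_i=\sum_{i\ne l}w_i(d_i-m)+(1-2w_l)m\ge\kappa(w)(\|d\|_\infty-m)+\kappa(w)m.\qedhere
\]
\end{proof}

\begin{lem}\label{pod}
Let $E_0$ be a closed subspace of a Banach space $E$ with $E/E_0$ nonreflexive, and let $0<\delta\le\frac1{2n}$. There are $v_1,\dots,v_n\in B_E$ and $u_1,\dots,u_n\in B_{E^*}$ such that each $u_j$ vanishes on $E_0$ and
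\[
\sigma_{ij}u_j(v_i)\ge1-\delta\quad\text{for all }i,j.
\]
The matrix $U=(u_j(v_i))_{i,j}$ is invertible and $\|U^{-1}b\|_1\le2\|b\|_1$ for $b\in\R^n$. In particular, the $v_i$ are linearly independent.
\end{lem}

\begin{proof}
Apply Lemma \ref{classic}(2) to $E/E_0$. The inequalities are strict, so we may assume $\|y_i\|<1$ and lift $y_i$ to $v_i\in B_E$. Let $u_j$ be a norming functional of the $j$th signed sum, composed with the quotient map. Its values on the $n$ signed terms are at most $1$ and add up to more than $n-\delta$, so each exceeds $1-\delta$. Replacing $v_2$ by $-v_2$ gives the first assertion. The entries of $U-\sigma$ have modulus at most $\delta$, so $\|Uc\|_1\ge\|\sigma c\|_1-n\delta\|c\|_1\ge\frac12\|c\|_1$.
\end{proof}

We next need one functional that fails to attain its supremum on many sets at once. Delbaen and Orihuela \cite{DO} obtained such a functional for finitely many bounded closed convex sets, none weakly compact, in a weakly sequentially complete space. We need infinitely many sets in an arbitrary nonreflexive space, but our sets are uniformly thick. The proof follows the scheme of James \cite{J72} and Pryce \cite{Pr}, carried out uniformly in a parameter; the idea of Step 1 is Pryce's.

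\begin{prop}\label{james}
Let $X$ be a nonreflexive Banach space and $T$ a compact metric space. Let $D_\tau$, $\tau\in T$, be nonempty bounded subsets of $X$ depending continuously on $\tau$ for the Hausdorff distance $d_H$. Suppose that for some $c>0$,
\[
p_\tau(g):=\sup_{y\in D_\tau}g(y)\ge c\|g\|\qquad(\tau\in T,\ g\in X^*).
\]
Then some $g\in X^*$ attains its supremum on none of the sets $D_\tau$.
\end{prop}

\begin{proof}
By compactness all $D_\tau$ lie in a ball $MB_X$. Each $p_\tau$ is sublinear, and
\begin{equation}\label{equi}
|p_\tau(g)-p_{\tau'}(g')|\le d_H(D_\tau,D_{\tau'})\|g\|+M\|g-g'\|.
\end{equation}
Let $\Phi^0=(\phi^0_k)$ and $(y_m)$ be as in Lemma \ref{classic}(1). Let $A$ be the convex hull and $Z$ the linear span of the $\phi_k^0$. For a sequence $\Phi=(\phi_k)$ in $A$ put
\[
A_N(\Phi)=\operatorname{conv}\{\phi_k:k\ge N\},\qquad L(\Phi)=\bigcap_N\overline{A_N(\Phi)}^{\,w^*}.
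\]
The set $L(\Phi)\subset B_{X^*}$ is nonempty by weak$^*$ compactness.

Say that $\Phi'$ \emph{refines} $\Phi$ if each $A_N(\Phi)$ contains some $A_{N'}(\Phi')$. This relation is transitive and implies $L(\Phi')\subset L(\Phi)$. If $\Phi^{l+1}$ refines $\Phi^l$ for every $l$, then $\bigcap_{l\le k}A_k(\Phi^l)$ is nonempty for each $k$. Choosing $\phi_k$ in this set gives a \emph{diagonal} sequence, which refines every $\Phi^l$.

\smallskip
\emph{Step 1. There is a refinement $\Phi$ of $\Phi^0$ such that $\psi\mapsto p_\tau(u-s\psi)$ is constant on $L(\Phi)$ for every $(\tau,u,s)\in T\times Z\times[0,1]$.}

Consider one triple $(\tau,u,s)$, one $\eps>0$ and any sequence $\Psi$ in $A$. Let $\beta$ be the supremum of the function on $L(\Psi)$. Choose $\psi_1\in L(\Psi)$ and $y\in D_\tau$ with $(u-s\psi_1)(y)>\beta-\eps$, and then $\phi'_k\in A_k(\Psi)$ with $\phi'_k(y)\to\psi_1(y)$. The sequence $\Psi'=(\phi_k')$ refines $\Psi$, and every $\psi\in L(\Psi')$ has $\psi(y)=\psi_1(y)$. So the function has oscillation at most $\eps$ on $L(\Psi')$, and further refinements preserve this.

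Starting from $\Phi^0$, do this successively for all triples in a countable dense subset of $T\times Z\times[0,1]$ and all $\eps=1/m$, and take a diagonal sequence. By \eqref{equi} the conclusion extends to all triples.

Fix $\psi_0\in L(\Phi)$, and put $Z_1=Z+\R\psi_0$ and $\theta=c/2$. Since $\psi_0\in L(\Phi^0)$, it vanishes at each $y_m$. Each $\phi\in A$ has $\phi(y_m)\ge\frac12$ for large $m$. Thus $\|\phi-\psi_0\|\ge\frac12$, and
\begin{equation}\label{start}
p_\tau(\phi-\psi_0)\ge\theta\qquad(\phi\in A,\ \tau\in T).
\end{equation}

\emph{Step 2. There is a refinement $\Phi'$ of $\Phi$ such that, for all $u\in Z_1$ and $s\in[0,1]$, the oscillation of $\phi\mapsto p_\tau(u+s\phi)$ on $A_N(\Phi')$ tends to $0$ as $N\to\infty$, uniformly in $\tau$.}

For one triple $(\tau,u,s)$, call this convex function $\chi$. Given $\Psi$, let $\alpha=\lim_N\inf_{A_N(\Psi)}\chi$, and choose $\phi'_k\in A_k(\Psi)$ with $\chi(\phi'_k)\to\alpha$. On $\operatorname{conv}\{\phi_k':k\ge N\}$ the values of $\chi$ lie between $\inf_{A_N(\Psi)}\chi$ and $\sup_{k\ge N}\chi(\phi'_k)$, and both bounds tend to $\alpha$. So the oscillation tends to $0$, and further refinements preserve this. Diagonalize over a countable dense set of triples. By \eqref{equi} the oscillations are equicontinuous functions of $(\tau,u,s)$. Hence they tend to $0$ for every triple, and uniformly for $\tau$ in the compact set $T$.

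\smallskip
\emph{Step 3. Construction of $g$.}

Let $\lambda_k=2^{-k^2}$, $S_0=0$ and $N_0=0$. Given $S_{k-1}\in Z_1$, use Step 2 to choose $N_k>N_{k-1}$ such that, for all $\tau$, the function
\[
\phi\mapsto p_\tau\big(S_{k-1}+(\lambda_k+\lambda_{k+1})(\phi-\psi_0)\big)
\]
has oscillation at most $\eps_k=2^{-k-1}\theta\lambda_{k+1}$ on $A_{N_k}(\Phi')$. Pick $g_k\in A_{N_k}(\Phi')$ and set $S_k=S_{k-1}+\lambda_k(g_k-\psi_0)$.

Fix $\tau$ and write $\Delta_k=(p_\tau(S_k)-p_\tau(S_{k-1}))/\lambda_k$. Convex combinations of $g_k$ and $g_{k+1}$ belong to $A_{N_k}(\Phi')$. The choice of $N_k$ and the convexity of $p_\tau$ therefore give
\begin{align*}
p_\tau(S_{k+1})&\ge p_\tau\big(S_{k-1}+(\lambda_k+\lambda_{k+1})(g_k-\psi_0)\big)-\eps_k\\
&\ge p_\tau(S_k)+\lambda_{k+1}\Delta_k-\eps_k.
\end{align*}
So $\Delta_{k+1}\ge\Delta_k-2^{-k-1}\theta$. Since $\Delta_1\ge\theta$ by \eqref{start}, we get $\Delta_k\ge\theta/2$ for all $k$.

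Let $\psi$ be a weak$^*$ cluster point of $(g_k)$; then $\psi\in L(\Phi')\subset L(\Phi)$. Put $S'_k=\sum_{l\le k}\lambda_l(g_l-\psi)$ and $g=\lim_k S'_k$. These functionals do not depend on $\tau$. By Step 1, $p_\tau(S'_k)=p_\tau(S_k)$ for all $k$ and $\tau$, so
\[
p_\tau(g)\ge p_\tau(S'_k)\ge p_\tau(S'_{k-1})+\lambda_k\theta/2 .
\]
Suppose that $g(y)=p_\tau(g)$ for some $\tau$ and some $y\in D_\tau$. Then
\[
\lambda_k\theta/2\le(g-S'_{k-1})(y)\le\lambda_k(g_k-\psi)(y)+2\|y\|\sum_{l>k}\lambda_l .
\]
As $\sum_{l>k}\lambda_l=o(\lambda_k)$, it follows that $\liminf_k(g_k-\psi)(y)\ge\theta/2$. This is impossible, because $\psi(y)$ is a cluster point of $(g_k(y))$.
\end{proof}

\section{Proofs of the main results and some remarks on their sharpness}\label{s3}

Here is the plan for Theorem \ref{hyp}. We place points $t_iv_i$ on the rays given by Lemma \ref{pod}. The approximate minimizers of a balanced sum of distances to these points stay away from their affine hull. We can therefore find an affine hyperplane through the points that is at distance zero from a sublevel set but misses it. This is done with a projective change of variables; a similar device is used for sublevel sets in \cite{MW}. Proposition \ref{james} makes the hyperplane continuous in $t$, and a fixed point argument then adjusts the limiting distances.

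\begin{proof}[Proof of Theorem \ref{hyp}]
By homogeneity we may assume that all $r_i\le\frac12$. Put
\[
\kappa=\min_{w\in K}\kappa(w),\qquad\rho=\tfrac12\min_i r_i,\qquad\delta=\frac{\rho\kappa^3}{8n},\qquad\eps=\frac{2\delta}\kappa,
\]
\[
Q=\prod_i[r_i-\rho,r_i+\rho]\subset[\rho,1]^n,\qquad I=[\kappa\eps,\eps/\kappa]=[2\delta,2\delta/\kappa^2].
\]
Take $v_i$, $u_j$ and $U$ from Lemma \ref{pod} for this $\delta$.

\smallskip
\emph{Step 1. The sublevel sets.}
For $t\in Q$, $w\in K$ and $x\in E$ define
\[
d_i(t,x)=\|x-t_iv_i\|-t_i+\delta,\qquad F_{t,w}(x)=\sum_i w_id_i(t,x).
\]
The function $F_{t,w}$ is convex and $1$--Lipschitz, and $F_{t,w}(0)\le\delta$. Since $t_i\le1$,
\[
d_i(t,x)\ge\sigma_{ij}u_j(t_iv_i-x)-t_i+\delta\ge-\sigma_{ij}u_j(x).
\]
Lemma \ref{matrix}(2) now gives, for every $x\in E$,
\begin{equation}\label{comp}
\max_j|u_j(x)|\le\|d(t,x)\|_\infty,\qquad\kappa\|d(t,x)\|_\infty\le F_{t,w}(x)\le\|d(t,x)\|_\infty .
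\end{equation}

Let $c(t)=U^{-1}(1/t_1,\dots,1/t_n)$ and $h_t=\sum_jc_j(t)u_j$. Then $h_t$ is norm continuous in $t$, vanishes on $E_0$, and satisfies $h_t(t_iv_i)=1$ for all $i$. Also $\|c(t)\|_1\le2n/\rho$.

For $\tau=(t,w,\eta)$ in the compact set $T=Q\times K\times I$, put
\[
C_\tau=\{x\in E:F_{t,w}(x)\le\eta\}.
\]
On $C_\tau$ we have $\|d(t,x)\|_\infty\le2\delta/\kappa^3=\rho/(4n)$ by \eqref{comp}. Together with $\eta\ge2\delta$, this yields
\begin{equation}\label{size}
\delta B_E\subset C_\tau\subset3B_E,\qquad|h_t|\le\tfrac12\ \text{ on }C_\tau.
\end{equation}
Since $F_{t,w}(0)\le\eta-\delta$, convexity shows that for $\omega\ge0$,
\begin{equation}\label{shrink}
F_{t,w}(x)\le\eta+\omega\quad\Longrightarrow\quad\frac{\delta}{\delta+\omega}\,x\in C_\tau.
\end{equation}
The function $F_{t,w}-\eta$ depends continuously on $\tau$, uniformly on $3B_E$. Hence \eqref{size} and \eqref{shrink} show that $\tau\mapsto C_\tau$ is continuous for the Hausdorff distance.

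\smallskip
\emph{Step 2. A continuous family of affine hyperplanes.}
Let
\[
X=E/(E_0+\operatorname{span}\{v_1,\dots,v_n\}),
\]
with quotient map $q$. This is a quotient of $E/E_0$ by a finite--dimensional subspace, so it is not reflexive. Define
\[
D_\tau=\Big\{\frac{q(x)}{1-h_t(x)}:x\in C_\tau\Big\}.
\]
The denominators lie in $[\frac12,\frac32]$. By Step 1 the sets $D_\tau$ are bounded and continuous in $\tau$, and $p_\tau(g)\ge\frac23\delta\|g\|$ for all $g\in X^*$. By Proposition \ref{james} we may fix $g\in X^*$, necessarily nonzero, that attains its supremum on no $D_\tau$. For $t\in Q$ put
\[
s(t)=p_{(t,\bar w,\eps)}(g)>0,\qquad G_t=h_t+\frac{g\circ q}{s(t)},\qquad M_t=\{x\in E:G_t(x)=1\}.
\]
Then $G_t$ is norm continuous in $t$ and vanishes on $E_0$, and $t_iv_i\in M_t$ for all $i$.

For $\tau=(t,w,\eta)\in T$ and $x\in C_\tau$ we have
\[
1-G_t(x)=\frac{1-h_t(x)}{s(t)}\Big(s(t)-\frac{g(qx)}{1-h_t(x)}\Big).
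\]
The first factor on the right lies between two positive constants. Therefore
\begin{equation}\label{touch}
\sup_{C_\tau}G_t=1\iff p_\tau(g)=s(t),\qquad\text{and in this case }\ C_\tau\cap M_t=\emptyset.
\end{equation}
The last assertion holds because $g$ does not attain its supremum on $D_\tau$.

\smallskip
\emph{Step 3. For all $t\in Q$ and $w\in K$, the infimum $m(t,w)=\inf_{M_t}F_{t,w}$ is not attained.}

By the definition of $s(t)$ and \eqref{touch}, the sets $C_{(t,\bar w,\eps)}$ and $M_t$ are disjoint and at distance zero. As $F_{t,\bar w}$ is Lipschitz,
\begin{equation}\label{value}
m(t,\bar w)=\eps .
\end{equation}
By \eqref{comp}, $\kappa F_{t,\bar w}\le F_{t,w}\le\kappa^{-1}F_{t,\bar w}$. So $\eta:=m(t,w)$ belongs to $I$, and $\tau=(t,w,\eta)\in T$.

We claim that $\sup_{C_\tau}G_t=1$. Suppose that $x\in C_\tau$ and $G_t(x)>1$. Since $F_{t,w}(0)<\eta$, convexity gives $F_{t,w}(x/G_t(x))<\eta$, although $x/G_t(x)\in M_t$. This is impossible, so the supremum is at most $1$. On the other hand, for each $\omega>0$ some $x\in M_t$ has $F_{t,w}(x)\le\eta+\omega$. By \eqref{shrink} the supremum is at least $\delta/(\delta+\omega)$, and the claim follows.

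Now \eqref{touch} gives $C_\tau\cap M_t=\emptyset$, that is, $F_{t,w}>m(t,w)$ on $M_t$.

\smallskip
\emph{Step 4. The choice of $t$.}
For $t\in Q$ let
\[
\Gamma(t)=\Big\{z\in\R^n:\ \sum_i\bar w_iz_i=\eps,\quad\inf_{x\in M_t}\max_i\big(d_i(t,x)-z_i\big)\le0\Big\}.
\]
This set is convex, since $M_t$ and the functions $d_i(t,\cdot)$ are convex.

If $z\in\Gamma(t)$, there are $x_k\in M_t$ with $d_i(t,x_k)\le z_i+1/k$ for all $i$. By \eqref{value}, $\sum_i\bar w_id_i(t,x_k)\ge\sum_i\bar w_iz_i$. All $\bar w_i$ are positive, so $d(t,x_k)\to z$. Thus $\Gamma(t)$ consists exactly of the limits of $d(t,x_k)$ along minimizing sequences of $F_{t,\bar w}|_{M_t}$. By \eqref{comp}, $d(t,x_k)$ is bounded along any such sequence. Hence $\Gamma(t)$ is nonempty, and its elements satisfy $\|z\|_\infty\le\eps/\kappa\le\rho/2$.

The graph of $\Gamma$ is closed. Indeed, let $t^k\to t$ and $z^k\to z$ with $z^k\in\Gamma(t^k)$. Choose $x_k\in M_{t^k}$ with $d_i(t^k,x_k)\le z^k_i+1/k$ for all $i$. The sequence $(x_k)$ is bounded, so $G_t(x_k)\to1$. For large $k$ the points $x_k'=x_k/G_t(x_k)$ lie in $M_t$, and $\limsup_k d_i(t,x'_k)\le z_i$. Hence $z\in\Gamma(t)$.

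Since also $\delta\le\rho/2$, the set--valued map
\[
t\mapsto\{(r_i+\delta-z_i)_{i=1}^n:z\in\Gamma(t)\}
\]
sends the cube $Q$ into itself. It has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem \cite{Kak}. That is, there are $t\in Q$ and $z\in\Gamma(t)$ with $t_i=r_i+\delta-z_i$ for all $i$. Along a minimizing sequence $(x_k)$ corresponding to $z$,
\[
\|x_k-t_iv_i\|=d_i(t,x_k)+t_i-\delta\longrightarrow r_i .
\]
Put $H=\ker G_t=M_t-t_1v_1$ and $a_i=t_iv_i-t_1v_1$. Then $H\supset E_0$, and the $a_i$ are affinely independent points of $H$. The function $f_{w,a}(x-t_1v_1)$ differs from $F_{t,w}(x)$ by a constant. So Step 3 gives (1), and the sequence $(x_k-t_1v_1)$ gives (2).

Together, (1) and (2) imply
\begin{equation}\label{strict}
f_{\bar w,a}(x)>\sum_i\bar w_ir_i\qquad\text{for all }x\in H.
\end{equation}
Taking $E_0=\{0\}$, $n=3$, $\bar w=(\frac13,\frac13,\frac13)$, $K=\{\bar w\}$ and $r=(1,1,1)$ yields \eqref{triple}.
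\end{proof}

The next proof attaches small flat faces to the unit ball, in the spirit of the renormings in Proposition \ref{known}. Lemma \ref{matrix} is what allows one norm to handle all weights and radii.

\begin{proof}[Proof of Theorem \ref{ren}]
Assume $\eps<1$, and apply Lemma \ref{pod} with $E_0=\{0\}$ and $\delta=\eps/(4n)$. By the bound on $U^{-1}$, we can add to each $u_j$ a functional of norm at most $2n\delta$ to obtain $\hat u_j$ with
\[
\hat u_j(v_i)=\sigma_{ij},\qquad\|\hat u_j\|\le1+\eps/2 .
\]
The space $Y=\bigcap_j\ker\hat u_j$ is not reflexive. By James's theorem some $g\in Y^*$ of norm one does not attain its norm. Put
\[
P_1=\tfrac\eps3B_Y,\qquad P_i=\eps(B_Y\cap\ker g)\quad(i\ge2).
\]
Let $B$ be the closed convex hull of $(1+\eps)^{-1}B_E$ and the $2n$ sets $\pm(v_i+P_i)$. It is the unit ball of a norm $\tn\cdot$ satisfying \eqref{close}, and $|\hat u_j|\le\tn\cdot$ for all $j$. We claim that for each $i$,
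\begin{equation}\label{face}
y\in B\ \text{ and }\ \hat u_j(y)=\sigma_{ij}\text{ for all }j\quad\Longrightarrow\quad y\in v_i+P_i .
\end{equation}
The functional $\frac1n\sum_j\sigma_{ij}\hat u_j$ equals $1$ at $y$ and on $v_i+P_i$. On the other generating sets it is at most some constant less than $1$, because the rows of $\sigma$ are linearly independent. So in convex combinations converging to $y$, the total weight of those other sets tends to $0$. All the sets are bounded, and $v_i+P_i$ is closed and convex, so \eqref{face} follows.

Let $r$ be given. As $W_n$ is invariant under permutations, we may assume $r_1=\min_ir_i$. Choose $y_0,y_1,\ldots\in Y$ with $g(y_k)=1$, $\|y_k\|\le\frac32$ and $\|y_k\|\to1$. Put
\[
\alpha=\eps r_1/3,\qquad a_1=r_1v_1+\alpha y_0,\qquad a_i=r_iv_i\ \ (i\ge2),\qquad x_k=\alpha(y_0-y_k).
\]
For $i\ge2$ we have $a_i-x_k\in r_i(v_i+P_i)$, and $a_1-x_k=r_1(v_1+\frac\eps3y_k)$. Hence $\limsup_k\tn{x_k-a_i}\le r_i$ for all $i$.

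Suppose that $\sum_iw_i\tn{x-a_i}\le\sum_iw_ir_i$ for some $x\in E$ and $w\in W_n$. The numbers $d_i=\tn{x-a_i}-r_i$ satisfy
\[
d_i\ge\sigma_{ij}\hat u_j(a_i-x)-r_i=-\sigma_{ij}\hat u_j(x).
\]
By Lemma \ref{matrix}(2), $d=0$ and $x\in Y$. Apply \eqref{face} to $(a_i-x)/r_i$. For $i=2$ it gives $g(x)=0$, and for $i=1$ it gives $y_0-x/\alpha\in B_Y$. Then $g$ attains its norm at $y_0-x/\alpha$, a contradiction. This proves the strict inequality in the theorem. Combined with the upper limits above, it also gives $\tn{x_k-a_i}\to r_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(1)\Rightarrow(2)$. Hyperplanes of a reflexive space are reflexive.

$(2)\Rightarrow(3)$. A dual space is the range of a norm one projection on its bidual.

$(3)\Rightarrow(4)$. On $H^{**}$ the function $f_{\gamma,a}$ is coercive and weak$^*$ lower semicontinuous, so it has a minimizer $z$. If $P$ is the retraction, then $\|Pz-a_i\|\le\|z-a_i\|$ for all $i$. Thus $Pz\in H$ is a minimizer too.

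$(4)\Rightarrow(1)$. Suppose that $E$ is not reflexive, and let $r,w$ be as in \eqref{bal}. Apply Theorem \ref{hyp} with $E_0=\{0\}$, $\bar w=w$ and $K=\{w\}$. By \eqref{bal} and \eqref{strict}, $f_{\gamma,a}>\gamma(r)$ on $H$. But $f_{\gamma,a}(x_k)\to\gamma(r)$, so (4) fails.

$(3)\Rightarrow(5)$ is $(3)\Rightarrow(4)$ for the cost $s_1+s_2+s_3$. The same cost gives $(5)\Rightarrow(6)$, after translating the triple by $-a_1$.

$(6)\Rightarrow(1)$. If $E$ is not reflexive, take $H$ and $a$ as in \eqref{triple}. For every $\gamma'$ as in (6), the first part of \eqref{triple} gives $\inf_Hf_{\gamma',a}\le\gamma'(1,1,1)$. The second part and \eqref{sym} give $f_{\gamma',a}>\gamma'(1,1,1)$ on $H$. So (6) fails.

$(1)\Rightarrow(7)$. A continuous coercive convex function on a reflexive space has a minimizer.

$(7)\Rightarrow(1)$. Argue as in $(4)\Rightarrow(1)$, with Theorem \ref{ren} in place of Theorem \ref{hyp}.
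\end{proof}

\begin{proof}[Proof of Corollary \ref{dich}]
If $\gamma$ is balanced, Theorem \ref{main} shows that (1) holds and (2) fails. Suppose that $\gamma$ is not balanced. Let $\Omega=(0,+\infty)^n$ and
\[
\Pi_i=\Big\{\zeta\in\Omega:\zeta_i\ge\sum_{l\ne i}\zeta_l\Big\}.
\]
These sets are closed in $\Omega$, and they are pairwise disjoint because $n\ge3$.

For $r\in\Omega$, the subdifferential $\partial\gamma(r)$ is nonempty and convex. It lies in $\Omega$ because $\gamma$ is strictly increasing, and hence in $\bigcup_i\Pi_i$ because $\gamma$ is not balanced. Being connected, it lies in a single $\Pi_i$. So the sets $\Omega_i=\{r\in\Omega:\partial\gamma(r)\cap\Pi_i\neq\emptyset\}$ partition $\Omega$. They are closed in $\Omega$, since $\partial\gamma$ is locally bounded and has a closed graph there. By connectedness, $\Omega=\Omega_i$ for one $i$.

What remains is the classical majority argument of location theory. Given $a$ and $x$, fix $\eta>0$ and put $s_l=\|x-a_l\|+\eta$ and $b_l=\|a_i-a_l\|+\eta$. For $\zeta\in\partial\gamma(b)$, the triangle inequality gives
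\[
\gamma(s)-\gamma(b)\ge\sum_l\zeta_l(s_l-b_l)\ge\Big(\zeta_i-\sum_{l\ne i}\zeta_l\Big)\|x-a_i\|\ge0 .
\]
Letting $\eta\to0$, we obtain $f_{\gamma,a}(x)\ge f_{\gamma,a}(a_i)$.
\end{proof}

We close with two remarks on the hypotheses.

\begin{rem}
In Theorem \ref{main}(5), three points cannot be replaced by two: for every $x$, some point of the segment $[a_1,a_2]$ is at least as close as $x$ to both endpoints. Codimension one cannot be replaced by codimension zero, as any nonreflexive dual space shows. It can be replaced by any fixed finite codimension $m\ge1$, by applying the theorem to a closed subspace of codimension $m-1$. Completeness is needed: in an incomplete inner product space, orthogonal projection onto the span of the $a_i$ reduces the problem to a finite--dimensional one, which has a solution.
\end{rem}

\begin{rem}\label{compact}
In Theorem \ref{hyp} the compact set $K$ cannot be replaced by $W_3$, even if the points may depend on the weight. We construct a space $E$ isomorphic to $\ell_1$ with the following property: for each hyperplane $H$, all sufficiently small $\eta>0$ and \emph{all} $a\in H^3$, the function
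\[
f(x)=\|x-a_1\|+\|x-a_2\|+\eta\|x-a_3\|
\]
attains its infimum on $H$. Note that $(1,1,\eta)/(2+\eta)\in W_3$ for $0<\eta<2$.

For $\phi\in\ell_\infty$ put $[\phi]^2=\sum_l2^{-l}\phi(l)^2$ and $\tn\phi^2=\|\phi\|_\infty^2+[\phi]^2$. The norm $\tn\cdot$ is weak$^*$ lower semicontinuous, so it is dual to an equivalent norm $\|\cdot\|$ on $\ell_1$. Let $E=(\ell_1,\|\cdot\|)$. If $z_k\to0$ coordinatewise and $\|z_k\|_1\to s<\infty$, then
\begin{equation}\label{asym}
\liminf_k\|y+z_k\|\ge\|y\|+s/2\qquad(y\in E).
\end{equation}
To see this, let $\phi$ be supported in $\{1,\dots,N\}$ with $\tn\phi=1$; then $\|\phi\|_\infty\ge\frac12$. Extending $\phi$ by $\frac12\operatorname{sign}z_k(l)$ for $l>N$ gives a functional of norm at most $(1+2^{-N})^{1/2}$. Apply it to $y+z_k$, and let first $k$ and then $N$ tend to infinity. This gives the lower bound $\phi(y)+s/2$. Finitely supported functionals norm $E$, so \eqref{asym} follows.

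Let $H=\ker g$ with $\|g\|_\infty=1$, and let $0<\eta<[g]^2/9$. Suppose that $m=\inf_Hf$ is not attained. The number $m$ is the distance from $a$ to $\{(x,x,x):x\in H\}$ for a weighted sum norm on $E^3$. By the Hahn--Banach theorem there are $\phi_1,\phi_2,\phi_3\in B_{E^*}$ and $\lambda\in\R$ with
\[
\phi_1+\phi_2+\eta\phi_3=\lambda g,\qquad m=\phi_1(a_1)+\phi_2(a_2)+\eta\phi_3(a_3).
\]
In particular, $f\ge m-\lambda g$ on $E$.

Let $(x_k)$ be a minimizing sequence in $H$. Then $\|a_2-x_k\|-\phi_2(a_2-x_k)\to0$, and $\liminf_k\|a_2-x_k\|>0$ because $a_2$ is not a minimizer. So $\phi_2|_H$ has norm one. On $H$ we have $\phi_2-\phi_1=2\phi_2+\eta\phi_3$, whence $\tn{\phi_2-\phi_1}\ge2-\eta$. The parallelogram law for $[\,\cdot\,]$ gives
\[
\tn{\phi_2-\phi_1}^2+[\phi_1+\phi_2]^2\le2\tn{\phi_1}^2+2\tn{\phi_2}^2\le4 .
\]
Thus $[\phi_1+\phi_2]\le2\sqrt\eta$. It follows that $|\lambda|\,[g]\le3\sqrt\eta$, so $|\lambda|<1$.

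Pass to a subsequence with $x_k\to x\in\ell_1$ coordinatewise and $\|x_k-x\|_1\to s$. Then $|g(x)|\le s$, and \eqref{asym} gives
\[
m\ge f(x)+s\ge m+(1-|\lambda|)s .
\]
Hence $s=0$, so $x\in H$ and $f(x)=m$, a contradiction.
\end{rem}

\end{document}
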